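\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Adam}{\texttt{Adam}}
\newcommand{\RMS}{\texttt{RMSProp}}
\newcommand{\NS}{\textsf{NS}}
\newcommand{\NL}{\textsf{NL}}
\allowdisplaybreaks

\title{Optimal Convergence of Adam under Non-Uniform Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic RMSProp and Adam were recently analyzed on objectives whose curvature is at most $H_0+H_1f$ and whose gradient satisfies $\norm{\nabla f}_1\ge\mu f^\tau$. The resulting iteration bound for a small accuracy $\epsilon$ is $O(\epsilon^{-(4\tau-1)})$. We determine the complexity of this problem up to constants. With a step-size schedule fixed in advance, Adam reduces the loss from $\Delta$ to $\epsilon$ in $O\big(\mu^{-2}\int_\epsilon^\Delta(H_0+H_1s)s^{-2\tau}ds\big)$ iterations, in any dimension. This is a linear rate for $\tau=1/2$, and $O(\epsilon^{-(2\tau-1)})$ for $\tau>1/2$. Once the condition number exceeds a universal constant, we prove that no deterministic first-order method improves on this bound, in any problem parameter. In the same regime, the best constant step-size has complexity $\Theta(\epsilon^{-\tau})$ when $H_0>0$, with an extra logarithm at $\tau=1$. The results hold for all $\beta_1<\sqrt{\beta_2}$, with or without bias correction. We also prove the conjectured linear convergence of Adam for softmax policy gradient on bandits.
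\end{abstract}

\section{Introduction}
Non-uniform smoothness ($\NS$) lets the curvature of a loss vary with the gradient norm~\citep{zhang2020} or with the loss itself~\citep{vaswani2025,alimisis2025}. The second form covers logistic regression, softmax policy gradient and certain neural networks. Many of these objectives also satisfy a \L ojasiewicz ($\NL$) inequality with an exponent $\tau\in[1/2,1]$.

\citet[Theorems 3 and 4]{vaswani2026} gave dimension-free guarantees for diagonal $\RMS$ and $\Adam$~\citep{kingma2015} under these two assumptions. For $\beta_1\le\beta_2$, they prove linear convergence down to the loss level $H_0/H_1$, and a bound of $O(\epsilon^{-(4\tau-1)})$ iterations below it. This is much slower than their $O(\epsilon^{-\tau})$ bound for sign gradient descent. It leaves open whether the gap is real, and what the best possible rate is. We answer both questions (see Table~\ref{tab}). Appendix~\ref{app:related} reviews related work.

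\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $\tau=1/2$ & $1/2<\tau<1$ & $\tau=1$\\
\midrule
$\Adam$, \citet{vaswani2026} & $O(\epsilon^{-1})$ & $O(\epsilon^{-(4\tau-1)})$ & $O(\epsilon^{-3})$\\
$\Adam$, constant step (Thms.~\ref{thm:main}, \ref{thm:const}) & $\Theta(\epsilon^{-1/2})$ & $\Theta(\epsilon^{-\tau})$ & $\Theta(\epsilon^{-1}\ln\frac1\epsilon)$\\
$\Adam$, schedule (Thm.~\ref{thm:main}) & $O(\ln\frac1\epsilon)$ & $O(\epsilon^{-(2\tau-1)})$ & $O(\epsilon^{-1})$\\
Any deterministic method (Thm.~\ref{thm:lb}) & $\Omega(\ln\frac1\epsilon)$ & $\Omega(\epsilon^{-(2\tau-1)})$ & $\Omega(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\caption{Worst-case first-order complexity as $\epsilon\to0$, with $H_0>0$ and all other parameters fixed.}
\label{tab}
\end{table}

\textbf{Contribution 1:} In Section~\ref{sec:adam}, we bound the last iterate of $\Adam$ by an explicit scalar sequence. This gives the improved rates for a warm-up and decay schedule and for a constant step-size. The analysis covers the larger range $\beta_1<\sqrt{\beta_2}$ and allows bias correction.

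\textbf{Contribution 2:} In Section~\ref{sec:implications}, we prove that $\RMS$ and $\Adam$ converge linearly on the softmax policy gradient objective for bandits. This was conjectured by \citet[Section 5.3]{vaswani2026}.

\textbf{Contribution 3:} In Section~\ref{sec:lb}, we prove a lower bound for all deterministic first-order methods. It matches scheduled $\Adam$ simultaneously in $H_0,H_1,\mu,\tau,\Delta$ and $\epsilon$. The closest earlier bounds~\citep{yue2023,masiha2026} concern uniformly smooth functions in the Euclidean norm.

\textbf{Contribution 4:} In Section~\ref{sec:const}, we show that our constant step-size bound is tight, already in two dimensions. Hence, when $H_0>0$, $\Adam$ needs a varying step-size to be optimal.

\section{Problem Formulation}
We minimize $f:\R^D\to\R$ starting from $\theta_1$. We use the norms in which \citet{vaswani2026} analyze $\Adam$, and write $\norm{A}_{p\to q}:=\max_{\norm{x}_p\le1}\norm{Ax}_q$.

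\begin{assumption}\label{a1}
$f$ is twice differentiable, $\inf f=0$, and $f(\theta_1)\le\Delta$.
\end{assumption}

\begin{assumption}[$(H_0,H_1)$-$\NS$]\label{a2}
For all $\theta$, $\norm{\nabla^2f(\theta)}_{\infty\to1}\le L(f(\theta))$, where $L(s):=H_0+H_1s$, $H_0\ge0$ and $H_1>0$.
\end{assumption}

\begin{assumption}[$\NL$]\label{a3}
For all $\theta$, $\norm{\nabla f(\theta)}_1\ge\varphi(f(\theta))$. Here $\varphi(0)=0$, and on $(0,\infty)$ the function $\varphi$ is positive and non-decreasing while $\varphi(s)/s$ is non-increasing. The condition number at level $s$,
\[
\kappa(s):=\frac{sL(s)}{\varphi(s)^2},
\]
satisfies $\kappa(s)\ge1/2$ on $(0,\Delta]$.
\end{assumption}

The main case is $\varphi(s)=\mu s^\tau$ with $\tau\le1$. The requirement $\kappa\ge1/2$ is automatic when $\Delta=f(\theta_1)$, by \eqref{eq:grad} below and the intermediate value theorem. Letting $s\to0$ in it shows that $\tau\ge1/2$, and that $\tau=1$ if $H_0=0$. Thus restricting to $\tau\in[1/2,1]$ loses nothing (compare \citealp[Remark 2.2]{masiha2026}).

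\paragraph{The update.} Let $g_t:=\nabla f(\theta_t)$, $f_t:=f(\theta_t)$ and $0\le\beta_1<\sqrt{\beta_2}<1$. As in the proofs of \citet{vaswani2026}, no constant is added to the denominator, and $0/0:=0$. With coordinate-wise operations and $v_0=0$, we write $\Adam$ as
\begin{equation}\label{eq:adam}
\theta_{t+1}=\theta_t-\eta_td_t,\qquad d_t=\omega_t\frac{m_t}{\sqrt{v_t}},\qquad m_t=\sum_{j=1}^tp_{t,j}g_j,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2 .
\end{equation}
All our results apply to each of the following variants.
\begin{itemize}
\item Momentum initialized at $g_1$, as in \citet{vaswani2026}. Here $p_{t,1}=\beta_1^{t-1}$, $p_{t,j}=(1-\beta_1)\beta_1^{t-j}$ for $j\ge2$, and $\omega_t=1$. Setting $\beta_1=0$ gives $\RMS$.
\item Momentum initialized at $0$. Here $p_{t,j}=(1-\beta_1)\beta_1^{t-j}/(1-\beta_1^t)$. With bias correction $\omega_t=\sqrt{1-\beta_2^t}$, and without it $\omega_t=1-\beta_1^t$.
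\end{itemize}
In each case, with $\omega:=\omega_1>0$,
\begin{equation}\label{eq:weights}
\omega\le\omega_t\le1,\qquad \sum_{j\le t}p_{t,j}=1,\qquad \sum_{j\le k}p_{t,j}\le\beta_1^{t-k}\quad(k\le t).
\end{equation}
We use three constants that depend only on the variant and on $\beta_1,\beta_2$:
\[
B:=\frac1{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},\qquad c_0:=\frac{\omega(1-\beta_1)}{56B^2},\qquad C_\beta:=\frac{16}{\omega c_0}.
\]

\section{Properties of the Objective and the Update}
We use three consequences of non-negativity and Assumption~\ref{a2}, proved by \citet[Section 3]{vaswani2026}. For all $x$, and all $y$ with $\sqrt{H_1}\norm{y-x}_\infty\le1$,
\begin{align}
\norm{\nabla f(x)}_1^2&\le2H_0f(x)+H_1f(x)^2,\label{eq:grad}\\
\norm{\nabla f(y)-\nabla f(x)}_1&\le e\,L(f(x))\norm{y-x}_\infty,\label{eq:lip}\\
f(y)&\le f(x)+\langle\nabla f(x),y-x\rangle+L(f(x))\norm{y-x}_\infty^2.\label{eq:descent}
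\end{align}
The next two lemmas hold for any sequence of gradients, and are proved in Appendix~\ref{app:helper}. Define $Q_t:=\sum_ig_{t,i}^2/\sqrt{v_{t,i}}$.

\begin{lemma}\label{lem:bounded}
For all $t$ and $i$, $|g_{t,i}|\le B\sqrt{v_{t,i}}$ and $|d_{t,i}|\le B$.
\end{lemma}

\begin{lemma}\label{lem:weighted}
If $w_t>0$ and $w_{t+1}\le e^{(1-\beta_2)/3}w_t$ for all $t$, then $\sum_{t=1}^nw_t\big(Q_t-\frac14\norm{g_t}_1\big)\ge0$ for every $n$.
\end{lemma}

At a single iteration, $Q_t$ can be far smaller than $\norm{g_t}_1$, because $v_t$ remembers large past gradients. Bounding each iteration separately is what costs \citet{vaswani2026} a factor of $f_t^\tau$. Lemma~\ref{lem:weighted} shows that such a loss has already been paid for by earlier progress, even under exponentially growing weights.

\section{Convergence of $\RMS$ \& $\Adam$}\label{sec:adam}
For $0<a<b$ and $0<\epsilon<\Delta$, define
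\[
I(a,b):=\int_a^b\frac{L(s)}{\varphi(s)^2}\,ds,\qquad I_\epsilon:=I(\epsilon,\Delta),\qquad \Lambda_\epsilon:=\max_{s\in[\epsilon,\Delta]}\frac{L(s)}{\varphi(s)},\qquad J_\epsilon:=\Lambda_\epsilon\int_\epsilon^\Delta\frac{ds}{\varphi(s)}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, the update \eqref{eq:adam} has the following guarantees for every $\epsilon\in(0,\Delta)$.
\begin{enumerate}
\item[(a)] With the schedule
\begin{equation}\label{eq:schedule}
F_1=\Delta,\qquad \eta_t=c_0\frac{\varphi(F_t)}{L(F_t)},\qquad F_{t+1}=F_t-\frac\omega8\eta_t\varphi(F_t),
\end{equation}
we have $f(\theta_{T+1})\le\epsilon$ for all $T\ge C_\beta I_\epsilon$.
\item[(b)] With the constant step-size $\eta=c_0/\Lambda_\epsilon$, we have $f(\theta_{T+1})\le\epsilon$ for all $T\ge C_\beta J_\epsilon$.
\end{enumerate}
\end{theorem}

For $\varphi(s)=\mu s^\tau$, integration gives
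\[
\mu^2I_\epsilon\le\begin{cases}
H_0\ln(\Delta/\epsilon)+H_1\Delta,&\tau=1/2,\\[2pt]
\dfrac{H_0}{(2\tau-1)\epsilon^{2\tau-1}}+\dfrac{H_1\Delta^{2-2\tau}}{2-2\tau},&1/2<\tau<1,\\[8pt]
H_0/\epsilon+H_1\ln(\Delta/\epsilon),&\tau=1,
\end{cases}
\]
and
\[
\mu^2J_\epsilon\le\big(H_0\epsilon^{-\tau}+H_1\Delta^{1-\tau}\big)\,\Delta^{1-\tau}\min\Big\{\frac1{1-\tau},\ \ln\frac\Delta\epsilon\Big\}.
\]
For $\epsilon\ge H_0/H_1$, the first factor in the last bound is at most $2H_1\Delta^{1-\tau}$. Part (b) therefore also contains the linear phase of \citet{vaswani2026}.

The schedule \eqref{eq:schedule} depends on the problem constants, but not on $\epsilon$ or on the iterates. For $\tau<1$, it increases while $F_t$ is above $\tau H_0/((1-\tau)H_1)$ and decays afterwards.

\paragraph{Proof Sketch:} We do not require the loss to decrease at each step. Instead, we prove $f_t\le F_t$ by induction. Let $\alpha_t:=\omega\eta_t\varphi(F_t)/(8F_t)$. Under the inductive hypothesis, the curvature and momentum errors total at most $\alpha_tF_t$. Assumption~\ref{a3} also gives the linear bound $\norm{g_t}_1\ge f_t\varphi(F_t)/F_t$. Together these yield
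\begin{equation}\label{eq:key}
f_{t+1}-F_{t+1}\le(1-2\alpha_t)(f_t-F_t)-\omega\eta_t\big(Q_t-\tfrac14\norm{g_t}_1\big).
\end{equation}
Unrolling \eqref{eq:key} produces a weighted sum to which Lemma~\ref{lem:weighted} applies. It remains to count the steps that $F_t$ takes to reach $\epsilon$. The full proof is in Appendix~\ref{app:adam}.

\subsection{Implications}\label{sec:implications}
\textit{Implication 1:} Under the Polyak--\L ojasiewicz condition ($\tau=1/2$), scheduled $\RMS$ and $\Adam$ converge linearly to every accuracy. The earlier guarantee was linear only down to $H_0/H_1$.

\textit{Implication 2:} The exponential loss and the two-layer networks in \citet[Propositions 1 and 4]{vaswani2026} have $H_0=0$ and $\tau=1$ on separable data. Here $I_\epsilon=J_\epsilon=H_1\mu^{-2}\ln(\Delta/\epsilon)$, and the step-size is $\eta=c_0\mu/H_1$. The proofs of Theorems 3 and 4 in that paper cap the step-size by a multiple of $(H_0/H_1)^\tau$, which vanishes in this case. Our proof covers it directly.

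\textit{Implication 3:} Consider a bandit with $K\ge2$ arms, rewards $r\in[0,1]^K$ and a unique optimal arm $i^*$. Let $\pi_\theta$ be the softmax of $\theta\in\R^K$, and let $f(\theta)=r_{i^*}-\langle\pi_\theta,r\rangle$. The $\NL$ constant is $\pi_\theta(i^*)$, which is not bounded away from zero. In Appendix~\ref{app:pg}, we bound it along the trajectory and obtain the following.

\begin{proposition}\label{prop:pg}
There is $\eta_0>0$, depending only on $K,\beta_1,\beta_2$ and the smallest reward gap, with the following property. For $\theta_1=0$ and any constant step-size $\eta\in(0,\eta_0]$, the update \eqref{eq:adam} satisfies $f(\theta_{T+1})\le\exp\big(-\frac{\omega\eta T}{4eK}\big)$ for all $T$.
\end{proposition}

\section{Optimality among First-Order Methods}\label{sec:lb}
In this section and the next, $\varphi(s)=\mu s^\tau$ with $\tau\in[1/2,1]$, and $\theta_1=0$. Let $\mathcal F$ be the set of $C^2$ functions, in any dimension, that satisfy Assumptions~\ref{a1}--\ref{a3}. A deterministic first-order method chooses $\theta_{t+1}$ from the values and gradients at $\theta_1,\dots,\theta_t$. It may know the dimension and all the problem parameters.

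\begin{theorem}\label{thm:lb}
There are universal constants $c,\kappa_0>0$ with the following property. Suppose that $\kappa(s)\ge\kappa_0$ for all $s>0$, and that $0<\epsilon\le\Delta/2$. Then, for every deterministic first-order method, there is $f\in\mathcal F$ such that $f(\theta_t)>\epsilon$ for all $t\le cI_\epsilon$.
\end{theorem}

The hypothesis $\kappa\ge\kappa_0$ asks for a constant-factor margin over the bound $\kappa\ge1/2$ that \eqref{eq:grad} forces. For fixed $\beta_1,\beta_2$, Theorems~\ref{thm:main} and~\ref{thm:lb} show that the complexity of $\mathcal F$ is $\Theta(I_\epsilon)$, and that $\Adam$ attains it.

\paragraph{Proof Sketch:} We split $[\epsilon,\Delta]$ at $H_0/H_1$. For each part, we build a function whose gradient reveals one new coordinate per query. Below $H_0/H_1$, we use a Euclidean chain whose links have lengths proportional to $\varphi$. A hyperbolic reparameterization makes the assumptions hold globally, and Khintchine's inequality transfers them to our norms. Above $H_0/H_1$, we exponentiate a nested soft maximum. Its gradient has $\ell_1$ norm one and its $\infty\to1$ curvature is at most $4$, regardless of the length of the chain. The full proof is in Appendix~\ref{app:lb}.

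\section{Inefficiency of Constant Step-Sizes}\label{sec:const}
\begin{theorem}\label{thm:const}
There are universal constants $c,\kappa_0>0$ with the following property. Suppose that $\kappa(s)\ge\kappa_0$ for all $s>0$, and that $0<\epsilon<\Delta$. Then, for every constant step-size $\eta>0$, there is $f\in\mathcal F$ on $\R^2$ on which \eqref{eq:adam} has $f(\theta_{T+1})>\epsilon$ for all $T<c\,\omega J_\epsilon/B$.
\end{theorem}

\paragraph{Proof Sketch:} If $\eta$ is small, the iterates cannot travel far enough. If $\eta$ is large, we consider the points that $\Adam$ would visit under a constant gradient. They are well separated, so we can place them on one level set and twist the plane around each of them to produce that gradient. The loss then never changes. A twist is a diffeomorphism, so it creates no stationary points. The full proof is in Appendix~\ref{app:const}.

\section{Conclusion}
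Under non-uniform smoothness and gradient domination, scheduled $\Adam$ is an optimal deterministic first-order method, with complexity $\Theta(I_\epsilon)$. With the best constant step-size, its complexity is $\Theta(J_\epsilon)$. We have not optimized the dependence on $\beta_1$ and $\beta_2$, and our step-sizes use the problem constants. Theorem~\ref{thm:lb} uses a dimension that can be exponential in the number of queries. Fixed dimensions, randomized methods and stochastic gradients are not treated here.

\appendix
\section{Related Work}\label{app:related}
\begin{itemize}
\item \textbf{Convergence under $(H_0,H_1)$-$\NS$.} The closest work is \citet{vaswani2026}. We take from it the setting, inequalities \eqref{eq:grad}--\eqref{eq:descent}, and the split of $\langle g_t,d_t\rangle$ into $Q_t$ and a momentum error. \citet{vaswani2025} analyze gradient descent with a line-search. For $\tau=1/2$, \citet{alimisis2025} obtain the Euclidean analogue of $I_\epsilon$ for gradient descent with a loss-dependent step-size. \citet{riabinin2026} derive warm-up followed by decay for norm-constrained methods. The schedule \eqref{eq:schedule} is similar in spirit, with a precomputed bound in place of the loss. Geometric decay for normalized methods is classical~\citep{goffin1977}.

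\item \textbf{Analyses of $\Adam$.} The condition $\beta_1<\sqrt{\beta_2}$ and Lemma~\ref{lem:bounded} are standard. Bounding the preconditioner in aggregate over time appears in the stationarity analyses of \citet{wang2023} and \citet[Theorem 5]{vaswani2026}. Lemma~\ref{lem:weighted} is a weighted form of that idea. \citet{barakat2020} prove \L ojasiewicz rates when the effective step-size is bounded, which we do not assume. \citet{bai2026} study constant step-sizes on degenerate polynomials, whereas Theorem~\ref{thm:const} is a worst-case statement. Proposition~\ref{prop:pg} combines the strategy of bounding the probability of the optimal arm~\citep{mei2020} with the observation that $\Adam$ follows the sign of a slowly varying gradient~\citep{zhang2024}.

\item \textbf{Lower bounds.} Zero-chains and resisting oracles are due to \citet{ny1983} and \citet{carmon2020}. For uniformly smooth functions in the Euclidean norm, \citet{yue2023} settle $\tau=1/2$ using a chain with shrinking scales. \citet{masiha2026} settle $\tau>1/2$, with gradient domination imposed on a sublevel set. Their exponents of $\epsilon$ agree with ours, and Lemma~\ref{lem:low} follows the shrinking-scale idea with a different chain. Smoothed maxima were used for $\ell_\infty$ lower bounds by \citet{guzman2015}, at the cost of a logarithm. The one-sided smoothing in Lemma~\ref{lem:softmax} avoids that cost. The two-instance argument for Theorem~\ref{thm:const} follows the pattern used for gradient descent by \citet{zhang2020} and \citet{alimisis2025}. Prescribing one gradient along a grid of iterates also appears in \citet{tao2026}, without gradient domination.
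\end{itemize}

\section{Convergence of Adam}\label{app:adam}
Both parts of Theorem~\ref{thm:main} follow from a comparison principle.

\begin{proposition}\label{prop:compare}
Under Assumptions~\ref{a1}--\ref{a3}, let $F_1=\Delta$, and let $F_t,\eta_t>0$ satisfy, for all $t$,
\[
\text{(i) }F_t-\frac\omega8\eta_t\varphi(F_t)\le F_{t+1}\le F_t,\qquad
\text{(ii) }\eta_t\le c_0\frac{\varphi(F_t)}{L(F_t)},\qquad
\text{(iii) }\eta_{t+1}\le e^{(1-\beta_2)/4}\eta_t.
\]
Then $f_t\le F_t$ for all $t$.
\end{proposition}

\begin{proof}
Note that $c_0\le\frac1{56}\min\{1-\beta_1,\,1-\beta_2,\,1/B\}$. Let $\alpha_t:=\omega\eta_t\varphi(F_t)/(8F_t)$. By (ii), $\alpha_t\le c_0/(8\kappa(F_t))\le c_0/4$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
\begin{equation}\label{eq:slow}
F_t/F_{t+1}\le e^{c_0/2},\qquad(1-2\alpha_t)^{-1}\le e^{c_0}.
\end{equation}
By Lemma~\ref{lem:bounded}, (ii) and $\kappa\ge1/2$,
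\[
\sqrt{H_1}\norm{\theta_{t+1}-\theta_t}_\infty\le Bc_0\sqrt{2H_1F_t/L(F_t)}\le1.
\]
Hence \eqref{eq:lip} and \eqref{eq:descent} apply to consecutive iterates.

We use induction, with base case $f_1\le\Delta$. Suppose that $f_t\le F_t$ for all $t\le n$, and fix any $t\le n$.

\textbf{Momentum error.} For $k<t$, \eqref{eq:lip} and (ii) give
\[
\norm{g_{k+1}-g_k}_1\le3L(F_k)B\eta_k\le3Bc_0\varphi(F_k)\le3Bc_0\,e^{c_0(t-k)/2}\varphi(F_t).
\]
The last step uses \eqref{eq:slow} and the monotonicity of $\varphi(s)/s$. We have
\[
g_t-m_t=\sum_{k<t}\Big(\sum_{j\le k}p_{t,j}\Big)(g_{k+1}-g_k),\qquad \beta_1e^{c_0/2}\le\beta_1+c_0\le\frac{1+\beta_1}2.
\]
Using \eqref{eq:weights} and summing the geometric series,
\[
\norm{g_t-m_t}_1\le\frac{6Bc_0}{1-\beta_1}\varphi(F_t).
\]

\textbf{One step.} By Lemma~\ref{lem:bounded} and $\omega\le\omega_t\le1$,
\[
\langle g_t,d_t\rangle=\omega_tQ_t-\omega_t\sum_i\frac{g_{t,i}(g_{t,i}-m_{t,i})}{\sqrt{v_{t,i}}}\ge\omega Q_t-B\norm{g_t-m_t}_1.
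\]
Substituting into \eqref{eq:descent}, and using $L(f_t)\eta_t\le c_0\varphi(F_t)$,
\[
f_{t+1}\le f_t-\omega\eta_tQ_t+\frac{7B^2c_0}{1-\beta_1}\eta_t\varphi(F_t)=f_t-\omega\eta_tQ_t+\alpha_tF_t.
\]
Since $f_t\le F_t$, Assumption~\ref{a3} gives $\norm{g_t}_1\ge f_t\varphi(F_t)/F_t$. Equivalently, $\frac\omega4\eta_t\norm{g_t}_1\ge2\alpha_tf_t$. Together with $F_{t+1}\ge(1-\alpha_t)F_t$, this proves \eqref{eq:key} for every $t\le n$.

\textbf{Summation.} Let $W_t:=\prod_{k\le t}(1-2\alpha_k)^{-1}$. Multiplying \eqref{eq:key} by $W_t$ and summing,
\[
W_n(f_{n+1}-F_{n+1})\le f_1-F_1-\omega\sum_{t=1}^nW_t\eta_t\big(Q_t-\tfrac14\norm{g_t}_1\big).
\]
By (iii) and \eqref{eq:slow}, the weights $w_t=W_t\eta_t$ satisfy $w_{t+1}/w_t\le e^{c_0+(1-\beta_2)/4}\le e^{(1-\beta_2)/3}$. By Lemma~\ref{lem:weighted}, the right-hand side is non-positive. Hence $f_{n+1}\le F_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
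(a) The schedule has $F_{t+1}=F_t\big(1-\omega c_0/(8\kappa(F_t))\big)\ge(1-c_0/4)F_t$, so $F_t>0$. Conditions (i) and (ii) hold by definition. Condition (iii) holds because
\[
\frac{\eta_{t+1}}{\eta_t}\le\frac{L(F_t)}{L(F_{t+1})}\le\frac{F_t}{F_{t+1}}\le e^{c_0/2}.
\]
Thus $f_t\le F_t$. On $[F_{t+1},F_t]$, we have $L(s)\ge L(F_t)/2$ and $\varphi(s)\le\varphi(F_t)$. It follows that $I(F_{t+1},F_t)\ge\omega c_0/16=1/C_\beta$. If $F_{T+1}>\epsilon$, summing over $t\le T$ gives $T<C_\beta I_\epsilon$.

(b) Take $F_{t+1}=\max\{\epsilon,\,F_t-\frac\omega8\eta\varphi(F_t)\}$. Then $F_t\in[\epsilon,\Delta]$, so (i)--(iii) hold and $f_t\le F_t$. If $F_{T+1}>\epsilon$, then $\int_{F_{t+1}}^{F_t}ds/\varphi(s)\ge\omega\eta/8$ for each $t\le T$. Summing gives $T<8J_\epsilon/(\omega c_0)\le C_\beta J_\epsilon$.
\end{proof}

\subsection{Helper Lemmas}\label{app:helper}
\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
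The first claim follows from $v_{t,i}\ge(1-\beta_2)g_{t,i}^2$. For the second, \eqref{eq:weights} gives $p_{t,j}\le\beta_1^{t-j}$. By Cauchy--Schwarz,
\[
m_{t,i}^2\le\Big(\sum_{j\le t}(\beta_1^2/\beta_2)^{t-j}\Big)\Big(\sum_{j\le t}\beta_2^{t-j}g_{j,i}^2\Big)\le B^2v_{t,i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Let $u_t:=\sum_i\sqrt{v_{t,i}}$, so that $u_0=0$. For each coordinate,
\[
(1-\beta_2)\frac{g_{t,i}^2}{\sqrt{v_{t,i}}}=\frac{v_{t,i}-\beta_2v_{t-1,i}}{\sqrt{v_{t,i}}}\ge\sqrt{v_{t,i}}-\sqrt{\beta_2v_{t-1,i}},
\]
where every term vanishes if $v_{t,i}=0$. Concavity of the square root gives $(1-\beta_2)|g_{t,i}|\le\sqrt{v_{t,i}}-\beta_2\sqrt{v_{t-1,i}}$. Summing over $i$ and using $2\sqrt{\beta_2}\le1+\beta_2$,
\[
(1-\beta_2)\big(4Q_t-\norm{g_t}_1\big)\ge3u_t-(4\sqrt{\beta_2}-\beta_2)u_{t-1}\ge3u_t-(2+\beta_2)u_{t-1}.
\]
Since $(2+\beta_2)/3\le e^{-(1-\beta_2)/3}$, we have $(2+\beta_2)w_t\le3w_{t-1}$ for $t\ge2$. The weighted sum of the right-hand sides is therefore at least $3w_nu_n\ge0$.
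\end{proof}

\section{Softmax Policy Gradient}\label{app:pg}
\begin{proof}[Proof of Proposition~\ref{prop:pg}]
Let $\delta_i:=r_{i^*}-r_i$, $\delta:=\min_{i\ne i^*}\delta_i$, $\pi_t:=\pi_{\theta_t}$ and $\mu:=1/(eK)$. Then
\[
f_t=\sum_i\pi_t(i)\delta_i\in(0,1],\qquad g_{t,i}=\pi_t(i)(\delta_i-f_t).
\]
Assumption~\ref{a2} holds with $H_0=0$ and $H_1=6$~\citep[Proposition 3]{vaswani2026}. Below, $O(\cdot)$ and ``small $\eta$'' depend only on $K,\delta,\beta_1,\beta_2$. Let $\nu_t:=\omega_t/\sqrt{1-\beta_2^t}\in[\omega,B]$. Call the pair $(t,i)$ \emph{regular} if $i=i^*$ or $|f_t-\delta_i|\ge\sqrt\eta$.

\textbf{Regular coordinates follow the sign.} By Lemma~\ref{lem:bounded}, one step changes each $\ln\pi_t(i)$, and hence $\ln f_t$, by at most $2B\eta$. It changes $f_t$ by at most $B\eta$, because $\norm{\nabla f}_1\le1$. For a regular pair, $\eta\le1$ and $0\le j<t$, it follows that
\[
\big|g_{t-j,i}/g_{t,i}-1\big|\le e^{4B\sqrt\eta\,j}-1.
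\]
The quantities $m_{t,i}$ and $v_{t,i}/(1-\beta_2^t)$ are averages of $g_{t-j,i}$ and $g_{t-j,i}^2$, with weights at most $\beta_1^j$ and $\beta_2^j$ respectively. For fixed $\beta<1$, we have $\sum_j\beta^j(e^{xj}-1)=O(x)$ as $x\to0$. Hence these averages equal $g_{t,i}(1+O(\sqrt\eta))$ and $g_{t,i}^2(1+O(\sqrt\eta))$. Uniformly over regular pairs,
\begin{equation}\label{eq:sign}
d_{t,i}=\nu_t\operatorname{sign}(g_{t,i})+O(\sqrt\eta).
\end{equation}

\textbf{Descent.} Suppose that $\pi_t(i^*)\ge\mu$. For small $\eta$, \eqref{eq:sign} shows that regular coordinates contribute non-negatively to $\langle g_t,d_t\rangle$, and that $i^*$ contributes at least $\omega\mu f_t/2$. The irregular coordinates contribute at least $-B\sqrt\eta$ in total. They can exist only if $f_t\ge\delta-\sqrt\eta\ge\delta/2$. Hence $\langle g_t,d_t\rangle\ge\omega\mu f_t/3$ for small $\eta$, and \eqref{eq:descent} gives
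\begin{equation}\label{eq:pg}
f_{t+1}\le(1-\omega\mu\eta/3+6B^2\eta^2)f_t\le(1-\omega\mu\eta/4)f_t.
\end{equation}

\textbf{Induction.} It remains to show that $\pi_t(i^*)\ge\mu$ for all $t$. This holds at $t=1$. Suppose that it holds for $t\le n$. If $f_{n+1}\le\delta/2$, then $\pi_{n+1}(i^*)\ge1-f_{n+1}/\delta\ge1/2\ge\mu$.

Otherwise, \eqref{eq:pg} shows that $n=O(1/\eta)$, and that each of the first $n$ steps lowers $f$ by at least $\omega\mu\eta\delta/8$. For each $i$, there are therefore only $O(\eta^{-1/2})$ times $t\le n$ at which $(t,i)$ is irregular. At the other times, $d_{t,i^*}-d_{t,i}\le O(\sqrt\eta)$ by \eqref{eq:sign}, since $g_{t,i^*}<0$. Thus
\[
\theta_{n+1,i}-\theta_{n+1,i^*}=\eta\sum_{t\le n}(d_{t,i^*}-d_{t,i})\le\eta\big[n\,O(\sqrt\eta)+2B\,O(\eta^{-1/2})\big]=O(\sqrt\eta).
\]
For small $\eta$, this is at most $1$ for every $i$. Hence $\pi_{n+1}(i^*)\ge1/(eK)$.
\end{proof}

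\section{Lower Bound for First-Order Methods}\label{app:lb}
Let $\bar s:=H_0/H_1$, $E_0:=\{0\}$ and $E_k:=\operatorname{span}(e_1,\dots,e_k)\subseteq\R^N$. A function $h$ on $\R^N$ is a \emph{zero-chain} if $y\in E_{k-1}$ implies $\nabla h(y)\in E_k$ for every $k\le N$. Fix a non-increasing $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. Throughout, $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large universal constant, chosen last.

\begin{definition}
Let $1\le n\le N$. A $C^2$ zero-chain $\bar f$ on $\R^N$ with $\inf\bar f=0$ is \emph{$n$-hard for $[a,b]$} if:
\begin{enumerate}
\item[(H1)] for $(p,q)=(2,2)$ or $(p,q)=(\infty,1)$, we have $\|\nabla^2\bar f\|_{p\to q}\le L(\bar f)$ and $\|\nabla\bar f\|_q\ge2\varphi(\bar f)$ everywhere;
\item[(H2)] $\bar f(0)\le b$, and $\bar f>a$ on $E_{n-1}$.
\end{enumerate}
\end{definition}

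\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We have $I_\epsilon=\int_\epsilon^\Delta\kappa(s)\,ds/s\ge\kappa_0\ln2$. Splitting at $\bar s$ if necessary, we find $[a,b]\subseteq[\epsilon,\Delta]$ with $I(a,b)\ge I_\epsilon/2\ge\kappa_0/3$, and with $b\le\bar s$ or $a\ge\bar s$. Lemma~\ref{lem:low} or Lemma~\ref{lem:high} gives a function $\bar f$ on $\R^N$ that is $n$-hard for $[a,b]$, with $n\ge cI_\epsilon$.

We set $f(\theta):=\bar f(U^\top\theta)$, where the columns of $U\in\R^{D\times N}$ are chosen while the method runs. Column $U_k$ is chosen after the query $\theta_k$, and is orthogonal to $\theta_1,\dots,\theta_k$.
\begin{itemize}
\item If $q=1$, split $\R^D$ into $N$ blocks of size $N+1$. Choose $U_k$ supported on block $k$, with $\norm{U_k}_1=1$. Then $\norm{Uz}_1=\norm z_1$.
\item If $q=2$, let $D=2^{2N}$, and let the rows of $Z\in\R^{D\times2N}$ be all the sign vectors divided by $D$. Khintchine's inequality states that $\norm x_2/\sqrt3\le\norm{Zx}_1\le\norm x_2$. Set $U_k=Zx_k$, where $x_k$ is a unit vector orthogonal to the $2k-1<2N$ vectors $x_1,\dots,x_{k-1},Z^\top\theta_1,\dots,Z^\top\theta_k$.
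\end{itemize}
In both cases, $\frac12\norm z_q\le\norm{Uz}_1\le\norm z_q$ for all $z$.

Whatever the later choices are, $U^\top\theta_k\in E_{k-1}$. By the zero-chain property, $f(\theta_k)$ and $\nabla f(\theta_k)$ depend only on $U_1,\dots,U_k$. The construction is therefore consistent with the run of the method on the final $f$.

By (H1),
\[
\norm{\nabla f}_1\ge\tfrac12\|\nabla\bar f\|_q\ge\varphi(f),\qquad \norm{\nabla^2f}_{\infty\to1}\le\norm U_{q\to1}^2\|\nabla^2\bar f\|_{p\to q}\le L(f).
\]
Since $U^\top$ is onto, $\inf f=0$. Also $f(0)\le b\le\Delta$, so $f\in\mathcal F$. By (H2), $f(\theta_k)>a\ge\epsilon$ for all $k\le n$.
\end{proof}

\subsection{Helper Lemmas: Losses below $H_0/H_1$}
\begin{lemma}\label{lem:chain}
There are universal constants $A,C\ge1$ with the following property. Let $\ell_1\ge\dots\ge\ell_N>0$, and put $\sigma_k:=\frac3{2A}\sum_{j>k}\ell_j^2$. Then there is a smooth zero-chain $h$ with $\min h=0$, $\norm{\nabla^2h}_{2\to2}\le1$, $h(0)\le\sigma_0$, and $h>\sigma_k$ on $E_{k-1}$ for $1\le k\le N$. Moreover, at each point one of the following holds:
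\[
\text{(i) }h\le C\norm{\nabla h}_2^2;\qquad\text{(ii) }h\le C\sigma_k\text{ and }\norm{\nabla h}_2\ge\ell_k/C\text{ for some }k\ge1.
\]
\end{lemma}

\begin{proof}
Write $u_j:=y_j/\ell_j$, and define
\[
P(y):=\sum_{j=2}^N\ell_j^2\,\chi(u_{j-1})(1+\sin u_j),\qquad \tilde h(y):=\tfrac12\norm{y-\ell}_2^2+P(y).
\]
Since $\ell_j\le\ell_{j-1}$, the Hessian of $\tilde h$ is tridiagonal with universally bounded entries. Let $A\ge1$ be a universal bound on its norm, and set $h:=\tilde h/A$. Then $h\ge0=h(\ell)$ and $h(0)\le\sigma_0$.

Let $y\in E_{k-1}$ and $j>k$. Then $u_{j-1}=u_j=0$, and since $\chi'(0)=0$, we get $\partial_j\tilde h=-\ell_j+\ell_j=0$. Each such $j$ contributes $\frac32\ell_j^2$ to $\tilde h$, and index $k$ contributes at least $\frac12\ell_k^2$. Thus $h$ is a zero-chain, and $h>\sigma_k$ on $E_{k-1}$.

Now take any $y$. If all $u_j\ge1/2$, then $P$ and $\nabla P$ vanish, and $\tilde h=\frac12\|\nabla\tilde h\|_2^2$. Otherwise, let $k$ be the first index with $u_k<1/2$, and let $R^2:=\sum_{j>k}\ell_j^2$. The terms $j\le k$ of $P$ vanish together with their gradients. Since $\chi'\le0$,
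\[
\partial_k\tilde h\le\ell_k(u_k-1)\le-\ell_k/2.
\]
Also $P\le2R^2$ and $\norm{\nabla P}_2\le(1+2\norm{\chi'}_\infty)R$. As $y-\ell=\nabla\tilde h-\nabla P$, we obtain $\tilde h\le\|\nabla\tilde h\|_2^2+C'R^2$ for a universal $C'$. Therefore $\tilde h\le2\|\nabla\tilde h\|_2^2$ or $\tilde h\le2C'R^2$. Taking $C=2\max\{A,C'\}$ gives (i) or (ii).
\end{proof}

\begin{lemma}\label{lem:low}
If $0<a<b\le\bar s$ and $I(a,b)\ge\kappa_0/3$, then there is an $n$-hard function for $[a,b]$ with $n\ge A\,I(a,b)/(48C^4)$.
\end{lemma}

\begin{proof}
Let $\Psi(x):=\bar s\,(\cosh\sqrt{2H_1x}-1)$. This is an entire power series in $x$ with non-negative coefficients, $\Psi(0)=0$ and $\Psi'(0)=H_0$. Direct differentiation gives
\begin{equation}\label{eq:Psi}
2x\Psi'^2=2H_0\Psi+H_1\Psi^2,\qquad\Psi'+2x\Psi''=L(\Psi).
\end{equation}
In particular, for $x\ge0$, we have $H_0\le\Psi'\le L(\Psi)$ and $H_0x\le\Psi(x)\le x\Psi'(x)$.

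\textbf{Choosing the scales.} Define
\[
\rho_0:=0,\qquad\lambda_i:=\frac{2C^2}{H_0}\varphi\big(\max\{a,\Psi(\rho_i)\}\big),\qquad\rho_{i+1}:=\rho_i+\frac3{2A}\lambda_i^2.
\]
The $\lambda_i$ are positive and non-decreasing, so $\rho_i\to\infty$. Let $N$ be the largest index with $\Psi(\rho_N)\le b$. Let $n$ be the number of $i<N$ with $\Psi(\rho_i)\ge a$.

The interval $[a,b]$ is covered by at most $n+2$ of the intervals $[\Psi(\rho_i),\Psi(\rho_{i+1})]$. On the intersection of the $i$-th one with $[a,b]$, we have $L\le2H_0$ and $\varphi\ge H_0\lambda_i/(2C^2)$. This intersection has length at most $2H_0(\rho_{i+1}-\rho_i)$, since $\Psi'\le L(\Psi)$. It therefore contributes at most $24C^4/A$ to $I(a,b)$. Hence $n\ge A\,I(a,b)/(24C^4)-2$. For large $\kappa_0$, this gives the claimed bound, and in particular $n\ge1$.

Take $h$ from Lemma~\ref{lem:chain} with $\ell_k:=\lambda_{N-k}$, so that $\sigma_k=\rho_{N-k}$. Set $\bar f:=\Psi(h)$. This is a zero-chain with minimum $0$. We have $\bar f(0)\le\Psi(\rho_N)\le b$, and $\bar f>\Psi(\rho_{N-n})\ge a$ on $E_{n-1}$. This proves (H2).

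\textbf{Verifying (H1) for $q=2$.} Since $h$ is non-negative and $1$-smooth, $\norm{\nabla h}_2^2\le2h$. By \eqref{eq:Psi},
\[
\|\nabla^2\bar f\|_{2\to2}\le\Psi'(h)+2h\Psi''(h)=L(\bar f).
\]
In case (i) of Lemma~\ref{lem:chain}, for $\kappa_0\ge8C$,
\[
\|\nabla\bar f\|_2^2\ge\frac{h\Psi'(h)^2}C\ge\frac{\bar fL(\bar f)}{2C}\ge4\varphi(\bar f)^2.
\]
In case (ii), let $\xi:=C\Psi'(h)/H_0\ge1$. Then $\bar f\le h\Psi'(h)\le\xi H_0\sigma_k\le\xi\Psi(\sigma_k)$, and so
\[
\varphi(\bar f)\le\xi\,\varphi(\Psi(\sigma_k))\le\xi\,\frac{H_0\ell_k}{2C^2}=\frac{\Psi'(h)\ell_k}{2C}\le\tfrac12\|\nabla\bar f\|_2.\qedhere
\]
\end{proof}

\subsection{Helper Lemmas: Losses above $H_0/H_1$}
\begin{lemma}\label{lem:softmax}
For each $N$, there is a $C^2$ zero-chain $S$ on $\R^N$ such that $\nabla S$ is always a probability vector and $\norm{\nabla^2S}_{\infty\to1}\le4$. Moreover, $S(z\mathbf 1)=z$ for $z\in\R$, and $S(y)\ge y_N-\frac32(N-1)$ for all $y$.
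\end{lemma}

\begin{proof}
Let $\psi(z):=z$ for $z\ge0$, and $\psi(z):=2e^z-\frac12e^{2z}-\frac32$ for $z<0$. Then $\psi$ is $C^2$, $\psi>-\frac32$, and $0\le\psi''\le\psi'\le1$. Define
\[
S_N:=y_N,\qquad S_k:=S_{k+1}+\psi(y_k-S_{k+1})\quad(k<N),\qquad S:=S_1.
\]
The last two claims are immediate. With $\psi'$ and $\psi''$ evaluated at $y_k-S_{k+1}$,
\begin{align*}
\nabla S_k&=(1-\psi')\nabla S_{k+1}+\psi'e_k,\\
\nabla^2S_k&=(1-\psi')\nabla^2S_{k+1}+\psi''\,(e_k-\nabla S_{k+1})(e_k-\nabla S_{k+1})^\top.
\end{align*}
By downward induction, $\nabla S_k$ is a probability vector and $\norm{\nabla^2S_k}_{\infty\to1}\le4(1-\psi')+4\psi''\le4$. If $y\in E_{k-1}$ and $k<N$, then $y_k=S_{k+1}=0$ and $\psi'(0)=1$. Hence $\nabla S_k=e_k$, and so $\nabla S\in E_k$.
\end{proof}

\begin{lemma}\label{lem:high}
If $0<a<b$ and $a\ge\bar s$, then there is an $N$-hard function for $[a,b]$ with $N\ge I(a,b)/17280$.
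\end{lemma}

\begin{proof}
Let $\Phi(x):=\bar s\,(\cosh x-1)$ if $H_0>0$, and $\Phi(x):=e^x$ if $H_0=0$. In both cases,
\begin{equation}\label{eq:Phi}
\Phi'^2=\Phi^2+2\bar s\,\Phi,\qquad|\Phi'|\le\Phi''=L(\Phi)/H_1.
\end{equation}
Let $X(s)$ be the inverse of the increasing branch of $\Phi$. For $s\ge\bar s/4$, we have
\begin{equation}\label{eq:X}
dX/d\ln s=(1+2\bar s/s)^{-1/2}\ge1/3.
\end{equation}

\textbf{Choosing the parameters.} Let $\kappa_1(s):=H_1s^{2-2\tau}/\mu^2$. This function is non-decreasing, $\kappa_1\le\kappa$ everywhere, and $\kappa\le2\kappa_1$ on $[a,b]$. Define
\[
a':=\max\{a,\,be^{-1/(1-\tau)}\},\qquad\gamma:=\sqrt{\frac{120}{\kappa_1(b)}},\qquad N:=\Big\lceil\frac{X(b)-X(a')}{24\gamma^2}\Big\rceil,
\]
with $a':=a$ if $\tau=1$. For large $\kappa_0$, we have $\gamma\le1/8$. Also,
\begin{equation}\label{eq:gamma}
\kappa_1(a'/4)\ge\kappa_1(b)/(4e^2)\ge4/\gamma^2.
\end{equation}
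By \eqref{eq:X}, $N\ge\kappa_1(b)\ln(b/a')/8640$. On the other hand,
\[
I(a,b)\le2\kappa_1(b)\min\Big\{\ln\frac ba,\ \frac1{2-2\tau}\Big\}\le2\kappa_1(b)\ln\frac b{a'}.
\]
This gives the claimed bound on $N$.

\textbf{The function.} Define $\zeta\in C^2(\R)$ by $\zeta=0$ on $[0,\infty)$, $\zeta'(z)=(1-\cos\pi z)/8$ on $[-1,0]$, and $\zeta'=1/4$ on $(-\infty,-1]$. With $S$ from Lemma~\ref{lem:softmax}, set
\[
h(y):=X(b)+16\gamma^2S\Big(\frac y{16\gamma}\Big)+\zeta(y_N),\qquad\bar f(y):=\Phi\big(h(\sqrt{H_1}\,y)\big).
\]
Since $\zeta'(0)=0$, $\bar f$ is a zero-chain. Since $h$ is onto $\R$, $\inf\bar f=0$. By Lemma~\ref{lem:softmax} and the choice of $N$,
\begin{equation}\label{eq:hlow}
h(y)\ge X(b)-24\gamma^2(N-1)+\gamma y_N+\zeta(y_N)>X(a')+\gamma y_N+\zeta(y_N).
\end{equation}
Hence $\bar f>a'\ge a$ on $E_{N-1}$. As $\bar f(0)=b$, (H2) holds.

\textbf{Verifying (H1) for $q=1$.} We have $\norm{\nabla h}_1=\gamma+\zeta'(y_N)\le3/8$ and $\norm{\nabla^2h}_{\infty\to1}\le1/4+\pi/8$. Evaluating $h$ at $y$ and $\bar f$ at $y/\sqrt{H_1}$, \eqref{eq:Phi} gives
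\begin{align*}
\|\nabla^2\bar f\|_{\infty\to1}&\le L(\bar f)\big(\norm{\nabla h}_1^2+\norm{\nabla^2h}_{\infty\to1}\big)\le L(\bar f),\\
\|\nabla\bar f\|_1^2&\ge\bar fL(\bar f)\norm{\nabla h}_1^2.
\end{align*}
It remains to show that $\kappa(\bar f)\norm{\nabla h}_1^2\ge4$ wherever $\bar f>0$. If $y_N\le-1$, then $\norm{\nabla h}_1\ge1/4$, and $\kappa_0\ge64$ suffices. If $y_N>-1$, then $\gamma y_N+\zeta(y_N)\ge-1/4$. By \eqref{eq:hlow} and \eqref{eq:X}, $h>X(a')-1/4\ge X(a'/4)$. Thus $\bar f\ge a'/4$, and the claim follows from \eqref{eq:gamma} and $\norm{\nabla h}_1\ge\gamma$.
\end{proof}

\section{Lower Bound for Constant Step-Sizes}\label{app:const}
\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $R_\alpha$ be the rotation of $\R^2$ by the angle $\alpha$. Put $w:=(1,1)/\sqrt2$ and $w^\perp:=R_{\pi/2}w$. With $\chi$ as in Appendix~\ref{app:lb}, define
\[
V(x):=R_{\frac\pi2\chi(\norm x_2^2)}\,x,\qquad h_0(x):=\langle w^\perp,V(x)\rangle.
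\]
The map $V$ is smooth and preserves norms. Reversing the angle gives a smooth inverse, so $\nabla h_0$ never vanishes. Moreover, $h_0(0)=0$, $\nabla h_0(0)=w$, $|h_0(x)|\le\norm x_2$, and $h_0(x)=\langle w^\perp,x\rangle$ for $\norm x_2^2\ge1/2$. By compactness, there is a universal $M\ge1$ such that, everywhere,
\[
1/M\le\norm{\nabla h_0}_1\le M,\qquad\norm{\nabla^2h_0}_{\infty\to1}\le M.
\]
We take $\kappa_0\ge33M^4$. For $s>0$, define
\[
\Gamma_s(x):=\big|s^{1-\tau}+(1-\tau)M\mu x\big|^{1/(1-\tau)}\quad(\tau<1),\qquad\Gamma_s(x):=se^{M\mu x}\quad(\tau=1).
\]
Since $\tau\ge1/2$, this function is $C^2$. It has $\Gamma_s(0)=s$ and $\inf\Gamma_s=0$, and
\begin{equation}\label{eq:Gamma}
|\Gamma_s'|=M\varphi(\Gamma_s),\qquad0\le\Gamma_s''\le M^2L(\Gamma_s)/\kappa_0.
\end{equation}
The second bound follows from $\Gamma_s''=\tau M^2\varphi(\Gamma_s)^2/\Gamma_s$ where $\Gamma_s>0$, and by continuity elsewhere.

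\textbf{Case 1: $\eta\le16M^2/(\omega\Lambda_\epsilon)$.} Let $f(\theta):=\Gamma_\Delta(\langle\mathbf 1,\theta\rangle/2)$, which lies in $\mathcal F$ by \eqref{eq:Gamma}. To reach $f\le\epsilon$, the argument of $\Gamma_\Delta$ must move by at least $M^{-1}\int_\epsilon^\Delta ds/\varphi(s)$. By Lemma~\ref{lem:bounded}, each step moves it by at most $B\eta$. At least $\omega J_\epsilon/(16M^3B)$ steps are therefore needed.

\textbf{Case 2: $\eta>16M^2/(\omega\Lambda_\epsilon)$.} By continuity, there is $s\in(\epsilon,\Delta]$ with
\[
\ell:=8M^2\varphi(s)/L(s)\le\omega\eta/2.
\]
Let $z_1:=0$ and $z_{t+1}:=z_t-\eta\,\omega_t(1-\beta_2^t)^{-1/2}(1,1)$. Consecutive points are at distance at least $\sqrt2\,\omega\eta>2\ell$, so the discs of radius $\ell$ around them are disjoint. Define $h(\theta):=\ell\,h_0((\theta-z_t)/\ell)$ on the disc around $z_t$, and $h(\theta):=\langle w^\perp,\theta\rangle$ outside all the discs. Since $\langle w^\perp,z_t\rangle=0$, the function $h$ is smooth and onto $\R$. Let $f:=\Gamma_s(h)$.

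We check that $f\in\mathcal F$. We have $\inf f=0$ and $f(0)=s\le\Delta$. Also $\norm{\nabla f}_1\ge\varphi(f)$, by \eqref{eq:Gamma} and $\norm{\nabla h}_1\ge1/M$. The Hessian is
\[
\nabla^2f=\Gamma_s''(h)\nabla h\nabla h^\top+\Gamma_s'(h)\nabla^2h.
\]
The first term has norm at most $M^4L(f)/\kappa_0\le L(f)/2$. The second term vanishes outside the discs, and inside them $|h|\le\ell$. While $\Gamma_s\in[s/2,2s]$, its slope is at most $2M\varphi(s)$, and
\[
2M\varphi(s)\ell=16M^3s/\kappa(s)<s/2.
\]
Hence $f\in[s/2,2s]$ on the discs. There, the second term has norm at most $2M^2\varphi(s)/\ell=L(s)/4\le L(f)/2$. Thus $f\in\mathcal F$.

Finally, $\nabla f(z_t)=g:=M\varphi(s)w$ for every $t$. Suppose that $\theta_j=z_j$ for all $j\le t$. Then $m_t=g$ and $v_t=(1-\beta_2^t)g^2$, so $\theta_{t+1}=z_{t+1}$. By induction, $f(\theta_t)=s>\epsilon$ for all $t$.
\end{proof}

\end{document}
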